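\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\expit}{expit}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\LARGE\bfseries A Sharp Quadratic Barrier for Binary-Mask Variational
Variable Selection from Uninformed Soft Starts\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yang, Chen, Yang and You (2026) introduced a variational method for variable selection across populations and responses. They analysed its iterates in fixed dimension, and proved that its global optimum is consistent when the number of predictors $m$ is nearly exponential in the sample size $n$. We determine how much of the second guarantee the algorithm inherits from an uninformed start. We assume their high-dimensional prior, a fixed initial residual precision $\tau I$, independent Gaussian predictors, bounded sparsity and $m\ge n^{3/2}$. If the initial inclusion probabilities are independent of the data and bounded away from one, then a randomly placed coefficient of fixed size $\beta\neq0$ is selected by some sweep with probability at most $\tau\beta^2n^2/m+o(1)$. This holds under every sharing option. The bound is attained, including its constant. An explicit start that decreases along the update order recovers the support in one sweep, and keeps it, whenever $m\le(1-\epsilon)\tau\beta_{\min}^2n^2$. Even then, correcting a wrong initial residual covariance to root-$n$ accuracy takes about $(m/2n)\log n$ sweeps. Under the same prior, for arbitrary normalized data and data-dependent starts, all but $\{1+o(1)\}n$ of the predictors started at one for a response are never removed. Hence the full-model start fails once $m\ge(1+\epsilon)n$.
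\end{abstract}

\section{Introduction}

A variational procedure for variable selection has two parts: an objective and an algorithm that climbs it. The objective is not concave, so a guarantee for its maximizer need not apply to the computed answer. This distinction matters most when predictors greatly outnumber observations, because the algorithm must then find a few active predictors without knowing where to look. We ask how many predictors it can search.

We study this question for MVP-VB, the method of \citet{Yang2026} for several responses observed in several populations. It uses the binary-mask model of \citet{Kuo1998}, with one Gaussian factor for all coefficients of a population and a separate factor for each indicator. \citet{Ormerod2017} analysed this factorization for a single response. They proved consistency of the iterates in fixed dimension, showed that small inclusion probabilities are driven to numerical zero, and proposed a data-driven choice of initial values. \citet{Yang2026} give two kinds of guarantee. Their Theorem~1 concerns the iterates in fixed dimension, started from the full model or another superset of the true model. Their Theorems~2 and~3 allow $\log m=o(n)$, but concern the global optimum.

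Related work treats the family that pairs each coefficient with its indicator \citep{Titsias2011,Carbonetto2012}. \citet{Huang2016} proved high-dimensional consistency for a modified batch algorithm. \citet{Ray2022} analysed the global optimum and found numerically that coordinate ascent is sensitive to the update order. \citet{Pati2026} compared the local stability of sequential and parallel updates when $m\le n$, and \citet{Huang2026} gave guarantees conditional on a small optimization gap. Failures of mean-field algorithms have also been proved for topic models and block models \citep{Ghorbani2019,Sarkar2021}. We know of no earlier result for variational variable selection that bounds the attainable dimension over a whole class of initializations and matches the bound.

In this paper, we obtain such a result for MVP-VB under its high-dimensional prior. Take independent Gaussian predictors, bounded sparsity, $m\ge n^{3/2}$ and a fixed initial precision $\tau I$. Among starts that are independent of the data and bounded away from one, the largest dimension at which a coefficient of fixed size $\beta$ can be found reliably is
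\[
m=\{1+o(1)\}\,\tau\beta^2n^2 .
\]
The lower bound holds for any number of iterations and all four sharing options. The threshold does not involve the noise level. For starts with entries $O(n\log n/m)$, we give an explicit index that decides which coefficients survive, and we follow the successful runs through all later iterations. We also prove deterministic trapping results for arbitrary normalized data. These rule out the full-model start and, in a two-signal example, hard screening by any marginal score.

\section{Model and Variational Inference}

\subsection{Model and prior specifications}

Population $k=1,\ldots,K$ supplies responses $Y_k\in\mathbb R^{n_k\times q}$ and a design $X_k\in\mathbb R^{n_k\times m}$ with columns $X_{ki}$. The fitted model is
\[
Y_k=X_k(Z_k\odot B_k)+\mathcal E_k ,
\]
where $Z_k\in\{0,1\}^{m\times q}$ and $\odot$ is the entrywise product. Given $\Sigma_k$, the rows of $\mathcal E_k$ are independent $N(0,\Sigma_k)$ and the rows of $B_k$ are independent $N(0,\sigma_B^2\Sigma_k)$. The prior of $\Sigma_k$ is $\mathcal{IW}_q(\nu,\Psi)$.

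There are four options for the indicators. Option~1 makes them independent with inclusion probability $\pi$. Option~2 shares a $\operatorname{Beta}(a,b)$ inclusion probability across populations. Option~3 shares it across both populations and responses. Option~4 forms sharing groups of these types from the data.

\subsection{Variational inference}

For $W\in[0,1]^{m\times q}$, let $Z$ have independent $\operatorname{Bernoulli}(W_{ir})$ entries, and define
\[
F_k(W,B)=\E_Z\bigl[\{Y_k-X_k(Z\odot B)\}^\top\{Y_k-X_k(Z\odot B)\}\bigr]+\sigma_B^{-2}B^\top B .
\]
This matrix is affine in each entry of $W$. Algorithm~1 of \citet{Yang2026} begins with a \emph{start} $W_k^{(1)}\in[0,1]^{m\times q}$ and the precision $\Psi_k^{(0)}=\nu\Psi^{-1}$. Iteration $t\ge1$ has three steps.
\begin{enumerate}
\item The factor of $B_k$ becomes the Gaussian law with density proportional to
\[
\exp\bigl[-\tfrac12\tr\{\Psi_k^{(t-1)}F_k(W_k^{(t)},B)\}\bigr].
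\]
Write $\E_q$ for expectation under this law and $M_k^{(t)}$ for its mean.
\item The expected residual precision becomes
\[
\Psi_k^{(t)}=(\nu+n_k+m)\{\Psi+\E_qF_k(W_k^{(t)},B)\}^{-1}.
\]
\item A \emph{sweep} begins at $\widetilde W_k=W_k^{(t)}$ and replaces each entry in turn by $\expit(\lambda_{kir}+\delta_{kir})$, where
\[
\delta_{kir}=-\frac12\frac{\partial}{\partial\widetilde W_{kir}}\E_q\tr\{\Psi_k^{(t)}F_k(\widetilde W_k,B)\}.
\]
For each $k$ and $r$, predictors are visited in increasing order of $i$. The result is $W_k^{(t+1)}$.
\end{enumerate}
For an unshared indicator, $\lambda_{kir}=\log\{\pi/(1-\pi)\}$. For a sharing group of size $J\le Kq$ whose current probabilities sum to $u$, it is $\psi(a+u)-\psi(b+J-u)$, where $\psi$ is the digamma function. The selected set is $\hat\gamma_k^{(t)}=\{(i,r):W_{kir}^{(t)}>1/2\}$. We let the iteration run forever, so statements about all $t$ apply under any stopping rule.

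\section{Theoretical Properties}

The data are generated as $Y_k=X_kB_{k,0}+\mathcal E_k$, with independent $N(0,\Sigma_{k,0})$ error rows that are independent of $X_k$. Let $\gamma_{k,0}$ be the support of $B_{k,0}$ and $Z_{k,0}$ its indicator matrix. Limits are taken as $n=\min_kn_k\to\infty$. Matrix norms are spectral unless marked $F$ for Frobenius. Complete proofs are in the Supplementary Material at the end of the paper.

\begin{assumption}\label{as:prior}
The dimensions and hyperparameters satisfy the following.
\begin{enumerate}
\item[(P1)] \textit{Dimensions.} The quantities $K$, $q$, $\nu>q-1$ and $\Psi\succ0$ are fixed, $n_k\asymp n$, and $m\ge\max_kn_k$.
\item[(P2)] \textit{Prior sequences.} For some $\delta_n\to\infty$ with $\delta_n\log m=o(n)$, we have $n\sigma_B^2\asymp(mq)^{2+3\delta_n}$. Also $\pi/(1-\pi)\asymp(mq)^{-1}$, $a>0$ is fixed, and $b\asymp mq$.
\end{enumerate}
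\end{assumption}

Condition~(P2) is Condition~(B3) of \citet{Yang2026}. It implies that $n\sigma_B^2$ exceeds every fixed power of $m$, that $\log(n\sigma_B^2)=o(n)$, and that
\begin{equation}\label{eq:lambda}
\lambda_{kir}=-\log m+O(1)
\end{equation}
at every update, whatever the data. Populations interact only through $\lambda_{kir}$, and we use only \eqref{eq:lambda}. Every result below therefore holds under each of Options~1--4.

\subsection{A lower bound for uninformed soft starts}

\begin{assumption}\label{as:design}
For each population $k$ under consideration:
\begin{enumerate}
\item[(G1)] \textit{Design.} The entries of $X_k$ are independent $N(0,1)$, and $m\ge n^{3/2}$.
\item[(G2)] \textit{Parameters.} We have $|\gamma_{k,0}|=O(1)$ and $\|B_{k,0}\|_F=O(1)$. The eigenvalues of $\Sigma_{k,0}$ are bounded away from zero and infinity.
\item[(G3)] \textit{Initial precision.} The matrix $\nu\Psi^{-1}=\diag(\tau_1,\ldots,\tau_q)$ is diagonal.
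\end{enumerate}
\end{assumption}

This is a favourable case of the high-dimensional setting of \citet{Yang2026}. If the true support is nonempty and its coefficients are bounded away from zero, their Conditions~(B2)--(B5) hold. Their Theorem~2 then says that the global variational optimum, assumed to exist, puts mass tending to one on the true model.

We call a start \emph{soft} if its entries lie in $[0,1-\eta]$ for a fixed $\eta>0$. It is \emph{uninformed} if it is independent of the data and of the location of the signal being sought.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:design} hold, and fix $k$ and $r$. Let
\[
B_{k,0}=B^\circ+e_I\beta^\top ,
\]
where $B^\circ$ and $\beta\in\mathbb R^q$ are deterministic, and $I$ is uniform on the zero rows of $B^\circ$ and independent of $(X_k,\mathcal E_k)$. Let $W_k^{(1)}$ be soft and independent of $(I,X_k,\mathcal E_k)$. Assume either that $\liminf|\beta_r|>0$, or that the entries of $W_k^{(1)}$ are bounded by a deterministic $o(1/\log m)$ sequence. Then
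\[
\Pr\Bigl(\sup_{t\ge2}W_{kIr}^{(t)}>m^{-1/2}\Bigr)\le\frac{\tau_r\beta_r^2n_k^2}{m}+o(1).
\]
\end{theorem}

The start may be tuned with full knowledge of $\beta$, $B^\circ$ and $\Sigma_{k,0}$. The data of the other populations are unrestricted, so predictor $I$ may be active in all $Kq$ regressions. When $m/n^2\to\infty$, the algorithm permanently discards a coefficient of fixed size with probability tending to one, although the global optimum selects it.

\subsection{Attainment of the bound}

For a deterministic start, define the \emph{survival index}
\begin{equation}\label{eq:index}
\kappa_{kir}=\tau_rn_k^2B_{kir,0}^2\,W_{kir}^{(1)}\,
\frac{n_k+2\sum_{j<i}W_{kjr}^{(1)}}{\bigl(n_k+\sum_{j=1}^mW_{kjr}^{(1)}\bigr)^2}.
\end{equation}
It vanishes for inactive pairs. Put $\omega=\exp(-m^{1/4})$.

\begin{theorem}\label{thm:index}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:design} hold. Fix $k$ and $\epsilon\in(0,1)$, and let $W_k^{(1)}$ be deterministic with largest entry $O(n\log n/m)$.
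\begin{enumerate}
\item[(i)] With probability tending to one, every pair with $\kappa_{kir}\le1-\epsilon$ has $W_{kir}^{(t)}\le\omega$ for all $t\ge2$, and every pair with $\kappa_{kir}\ge1+\epsilon$ has $W_{kir}^{(2)}\ge1-\omega$.
\item[(ii)] If $\kappa_{kir}\ge1+\epsilon$ on $\gamma_{k,0}$, then
\[
\Pr\Bigl(\sup_{t\ge2}\max_{i,r}|W_{kir}^{(t)}-Z_{kir,0}|\le\omega\Bigr)\to1 .
\]
Moreover, uniformly in $t\ge2$,
\begin{align}
W_k^{(t)}\odot M_k^{(t)}&=B_{k,0}+O_p(n^{-1/2}),\notag\\
(\Psi_k^{(t)})^{-1}&=\Sigma_{k,0}+\Bigl(\frac{m}{m+n_k}\Bigr)^t\Bigl(\frac\Psi\nu-\Sigma_{k,0}\Bigr)+O_p(n^{-1/2}).\label{eq:slow}
\end{align}
\end{enumerate}
\end{theorem}

The index favours late positions in the sweep. The first Gaussian update spreads the signal over many inactive predictors, and each one that is removed returns its share to the residual. A good start compensates by giving more weight to early positions. For $m'\le m$, define
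\begin{equation}\label{eq:start}
W_{kir}^{(1)}=\frac{n_k}{m'}\,\frac{\log n}{\sqrt{1+4(i/m')\log n}}\;\mathbf 1\{i\le m'\}.
\end{equation}

\begin{corollary}\label{cor:attain}
Suppose that Assumptions~\ref{as:prior} and~\ref{as:design} hold, and fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] Use \eqref{eq:start} with $m'=m$. If $\tau_rB_{kir,0}^2n_k^2\ge(1+\epsilon)m$ for every nonzero coefficient, then the conclusions of Theorem~\ref{thm:index}(ii) hold. In particular,
\[
\Pr\{\hat\gamma_k^{(t)}=\gamma_{k,0}\text{ for all $k$ and all $t\ge2$}\}\to1 .
\]
\item[(ii)] Let $B_{k,0}$ be as in Theorem~\ref{thm:lower}, with $\tau_r\beta_r^2n_k^2/m\to\rho\in(\epsilon,1]$. Use \eqref{eq:start} with $m'=\lfloor(\rho-\epsilon)m\rfloor$. Then $\Pr\{(I,r)\in\hat\gamma_k^{(2)}\}\to\rho-\epsilon$.
\end{enumerate}
\end{corollary}

Thus the bound of Theorem~\ref{thm:lower} is sharp at every probability level. The start in part~(i) needs no knowledge of the coefficients or the noise. Its unequal weights matter. A flat start $W_{kir}^{(1)}=fn_k/m$, with $f=O(\log n)$, gives the first predictor the index $\tau_rB_{k1r,0}^2n_k^2m^{-1}f/(1+f)^2$, which loses a factor of at least four.

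The results also identify the minimum signal strength. Among uninformed starts with entries $o(1/\log m)$, the threshold for $n_kB_{kir,0}^2$ is $m/(\tau_rn_k)$. The global optimum needs only a multiple of $\delta_n\log m$.

The quadratic scale has a short explanation. A predictor started at a small value $w$ has a large variational variance, which costs about $1/(2w)$ in its log-odds. To pay this cost, it needs leverage of order $1/(\tau n\beta^2)$ in the first Gaussian update. The leverages sum to at most $n$, so only about $\tau\beta^2n^2$ predictors can be given a chance.

Equation~\eqref{eq:slow} is a second limit on extending the fixed-dimensional theory, in which one iteration estimates $\Sigma_{k,0}$ at the root-$n$ rate. Suppose that $\|\Psi/\nu-\Sigma_{k,0}\|$ is bounded away from zero. Then that accuracy requires $\{1+o(1)\}\{m/(2n_k)\}\log n$ iterations, even though the support is correct after the first. The inactive coefficients carry the previous covariance into each new update.

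\subsection{Full-model and screened starts}

The next result is deterministic. It allows any correlation among predictors and any data-dependent start. We call the data of population $k$ \emph{normalized} if, for a fixed $C_0\ge1$,
\begin{equation}\label{eq:regular}
\|Y_k\|_F^2\le C_0n_k,\qquad n_k/C_0\le\|X_{ki}\|^2\le C_0n_k\quad(i=1,\ldots,m).
\end{equation}

\begin{theorem}\label{thm:trap}
Suppose that Assumption~\ref{as:prior} and \eqref{eq:regular} hold. There is a constant $c_1>0$ such that, for all large $n$ and every $W_k^{(1)}\in[0,1]^{m\times q}$:
\begin{enumerate}
\item[(i)] If $W_{kir}^{(1)}\le c_1(n_km\log m)^{-1/2}$, then $W_{kir}^{(t)}\le m^{-4}$ for all $t\ge2$.
\item[(ii)] For each $r$, all but at most $n_k/(1-6/\delta_n)$ of the predictors with $W_{kir}^{(1)}=1$ satisfy $W_{kir}^{(t)}\ge1-e^{-m}$ for all $t$.
\end{enumerate}
\end{theorem}

The full-model start therefore keeps at least $m-\{1+o(1)\}n_k$ predictors for each response forever. When $m/(n\log m)\to\infty$, starting at the prior inclusion probability returns the empty model. Under bounded sparsity, a binary start can succeed only if it already contains the true model and has at most $\{1+o(1)\}n_k$ predictors per response.

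Marginal screening cannot always supply such a start. The following example uses the familiar device of an active predictor that is uncorrelated with the response \citep{Fan2008}. It satisfies Conditions~(B2)--(B5) of \citet{Yang2026}.

\begin{corollary}\label{cor:screen}
Suppose that Assumption~\ref{as:prior} holds, $K=q=1$ and $m/(n\log m)\to\infty$. Let $I$ be uniform on $\{2,\ldots,m\}$. Let the design have independent rows whose entries are jointly Gaussian, standard, and independent except that predictors $1$ and $I$ have correlation $1/2$. Let $Y=2X_1-X_I+\mathcal E$, with unit error variance.

Rank the predictors by any score $T(X_j,Y)$, breaking ties by index. Start the top $N$ at one and the rest at values that are uniformly $O(1/m)$, where $N$ is any function of the data. Then
\[
\Pr\{\hat\gamma^{(t)}=\gamma_0\text{ for some }t\ge2\}\to0 .
\]
\end{corollary}

\section{Discussion}

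For independent Gaussian predictors and fixed signals, the global optimum of MVP-VB tolerates a nearly exponential dimension. Under the same prior, coordinate ascent from an uninformed soft start tolerates a quadratic one, with the constant given by Theorem~\ref{thm:lower} and Corollary~\ref{cor:attain}. This is a limit of the algorithm rather than of computation in general, since marginal thresholding recovers the support in that design. It does not conflict with the theorems of \citet{Yang2026}. Their numerical studies use an initialization and screening step that we have not analysed.

Several cases remain open. Theorem~\ref{thm:lower} excludes starts with entries equal or tending to one, and Theorem~\ref{thm:trap} addresses these only in part. The initial precision is fixed, as in \citet{Yang2026}, and the bound suggests that letting it grow would enlarge the attainable dimension. Our proofs also use the diffuse slab in (P2). They do not cover much narrower slabs, such as those used by \citet{Fasano2026} in probit regression. Finally, the sharp threshold for correlated designs is unknown.

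\section*{Supplementary material}

\subsection*{S1\quad Notation and absorption}

Fix a population, drop the index $k$, and write $n$ for its sample size. Put $\ell=\log m$. The constants $c$ and $C$, and those implicit in $O(\cdot)$, are nonrandom and do not depend on $n$, the iteration or the coordinate. We take $n$ large throughout.

Let $x_j=X_j/\|X_j\|$, $x=(x_1,\ldots,x_m)$, $g_j=\sigma_B^2\|X_j\|^2$ and $g=n\sigma_B^2$. Multiply row $j$ of $B$ and $M$ by $\|X_j\|$, keeping the same symbols. With $B_j\in\mathbb R^q$ denoting row $j$ and $R=Y-x(W\odot B)$,
\begin{equation}\label{eq:F}
F(W,B)=R^\top R+\sum_{j=1}^m\Bigl[\diag_r\{W_{jr}(1-W_{jr})B_{jr}^2\}+g_j^{-1}B_jB_j^\top\Bigr].
\end{equation}

Consider the update of $(i,r)$ in iteration $t$. Write $P=\Psi^{(t-1)}$, $P'=\Psi^{(t)}$, $W=W^{(t)}$, $w=W_{ir}$ and $w'=W_{ir}^{(t+1)}$. Let $\widetilde R=Y-x(\widetilde W\odot B)$ be the residual just before this update. Differentiating \eqref{eq:F} gives
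\begin{equation}\label{eq:delta}
\delta_{ir}=\E_q(B_{ir}\Xi)+(w-\tfrac12)P'_{rr}\E_qB_{ir}^2,\qquad \Xi=x_i^\top\widetilde RP'e_r .
\end{equation}
Also by \eqref{eq:F}, the conditional variance of $B_{ir}$ given all other entries is
\begin{equation}\label{eq:cond}
\{P_{rr}(w+1/g_i)\}^{-1}.
\end{equation}

Part~(b) of the next lemma is a quantitative form of the collapse to zero found by \citet{Ormerod2017}.

\begin{lemma}\label{lem:absorb}
Suppose that Assumption~\ref{as:prior} and \eqref{eq:regular} hold.
\begin{enumerate}
\item[(a)] Let $P_{rr}\Var_q(B_{ir})\ge m^4/2$. If $w\le1/4$ then $w'\le e^{-m}$, and if $w\ge3/4$ then $w'\ge1-e^{-m}$.
\item[(b)] If $w\le m^{-4}$, then $W_{ir}^{(t')}\le e^{-m}$ for all $t'>t$.
\item[(c)] For each $C_1$ there is $c_1>0$ with the following property. If the eigenvalues of $P$ lie in $[1/C_1,C_1]$ and $w\le c_1(nm\ell)^{-1/2}$, then $w'\le m^{-4}$.
\end{enumerate}
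\end{lemma}

\begin{proof}
The mean $M$ minimizes $\tr\{PF(W,B)\}$, so
\begin{equation}\label{eq:min}
\tr\{PF(W,M)\}\le\tr(PY^\top Y),\qquad \tr(P\,\E_qF)=\tr\{PF(W,M)\}+mq .
\end{equation}
Let $T=\Psi+\E_qF(W,B)$. Then $\tr(PT)\le Cn\|P\|+mq$ and $T\preceq\tr(PT)P^{-1}$. Hence
\begin{equation}\label{eq:ratio}
P'\succeq\frac{c\,P}{1+n\|P\|/m}.
\end{equation}
Since $T\succeq\Psi$ in every iteration, we always have $\|P\|\le Cm$. Therefore $P'\succeq cP/n$.

At the beginning of the sweep, $\E_q\tr\{P'F(\widetilde W,B)\}\le\tr(P'T)=q(\nu+n+m)$. An update from $w$ to $w'$ changes this quantity by $-2(w'-w)\delta$. The value $w'$ maximizes $p(\lambda+\delta)$ plus the binary entropy of $p$, so $(w'-w)\delta\ge-|\lambda|-\log2$. By \eqref{eq:lambda}, the quantity stays below $Cm\ell$ throughout the sweep. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:energy}
\E_q\Xi^2\le P'_{rr}\,\E_q\tr(P'\widetilde R^\top\widetilde R)\le CP'_{rr}m\ell .
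\end{equation}

(a) Put $D=P'_{rr}\E_qB_{ir}^2$. Then $D\ge cm^4/n\ge cm^3$. By \eqref{eq:delta} and \eqref{eq:energy},
\[
|\delta_{ir}-(w-\tfrac12)D|\le C(Dm\ell)^{1/2}\le D/8 .
\]
So $\lambda_{ir}+\delta_{ir}$ has the sign of $w-1/2$ and modulus at least $m$.

(b) Since $1/g_i\le m^{-4}$, \eqref{eq:cond} shows that (a) applies. As $e^{-m}\le m^{-4}$, the claim follows by induction.

(c) By (b), we may assume $w>m^{-4}$. Write $B_{ir}=\bar B+B^\perp$, where $\bar B$ is the conditional mean given the other entries. By \eqref{eq:F}, the precision matrix of $B$ dominates the matrix whose only nonzero entry is $P_{rr}w(1-w)$ at the diagonal position $(i,r)$. Thus $\Var_q(B_{ir})\le\{P_{rr}w(1-w)\}^{-1}$. Subtracting \eqref{eq:cond},
\[
\Var_q(\bar B)\le\frac1{P_{rr}}\Bigl(\frac1{1-w}+\frac1{g_iw^2}\Bigr)\le C .
\]
The mean satisfies the stationarity equation
\[
P_{rr}w(1-w)M_{ir}=w\,x_i^\top\{Y-x(W\odot M)\}Pe_r-(PM_i)_r/g_i .
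\]
By \eqref{eq:min}, $\|Y-x(W\odot M)\|_F^2\le Cn$ and $\|M_i\|^2\le Cng_i$. Hence $|M_{ir}|\le C\sqrt n$, and so $\E_q\bar B^2\le Cn$.

Next, $\E_q(B^\perp\Xi)=-wP'_{rr}\E_q(B^\perp)^2\le0$, and $\E_q(B^\perp)^2\ge c/w$ by \eqref{eq:cond}. Equations \eqref{eq:delta} and \eqref{eq:energy} give
\[
\delta_{ir}\le C(P'_{rr}nm\ell)^{1/2}-cP'_{rr}/w .
\]
By \eqref{eq:ratio}, $P'_{rr}\ge c$. For small $c_1$ we obtain $\delta_{ir}\le-c(nm\ell)^{1/2}$, which proves (c).
\end{proof}

\subsection*{S2\quad The first sweep}

In Sections S2--S4, Assumptions~\ref{as:prior} and~\ref{as:design} hold. Multiplying response $r$ by $\sqrt{\tau_r}$ and replacing $\Psi$ by $\nu I$ leaves all inclusion probabilities unchanged. We therefore take $\tau_r=1$.

Since $\ell=o(n)$, with probability tending to one \eqref{eq:regular} holds and $\|X_j\|^2=\{1+o(1)\}n$ uniformly in $j$. Given the column norms, the $x_j$ are independent and uniform on the unit sphere. Write $Y=x\mu+\mathcal E$, where $\mu_{jr}=\|X_j\|B_{jr,0}$, and let $\mathcal S$ be the set of nonzero rows of $\mu$.

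Fix a deterministic soft start. For one response, with the index $r$ suppressed, write $y$ for its column of $Y$ and $w_j=W_{jr}^{(1)}$. Define
\begin{gather*}
d_j=w_j(1-w_j)+1/g_j,\qquad a_j=w_j/d_j,\qquad u_j=a_jw_j,\\
U=\sum_ju_j,\qquad \alpha=\frac n{n+U},\qquad A=\sum_ju_jx_jx_j^\top,\qquad Q=(I+A)^{-1},\\
A_{>j}=\sum_{l>j}u_lx_lx_l^\top,\qquad h_j=u_jx_j^\top Qx_j,\qquad H_{>j}=\sum_{l>j}h_l .
\end{gather*}
Both $a_j$ and $u_j$ are at most $1/\eta$. The leverages $h_j$ lie in $[0,1]$, and $\sum_jh_j=\tr(AQ)\le n$.

Since $\Psi^{(0)}=I$, the responses are independent under the first Gaussian factor. Its precision for one response is $\diag(d)+\diag(w)x^\top x\diag(w)$. This is the usual ridge representation of an averaged binary mask, as in \citet{Kappen2014}. The Woodbury identity gives the mean and covariance
\begin{equation}\label{eq:ridge}
M_j=a_jx_j^\top Qy,\qquad V_{jl}=\mathbf 1\{j=l\}/d_j-a_ja_lx_j^\top Qx_l .
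\end{equation}

\begin{lemma}\label{lem:sweep}
There is a random variable $\Lambda\ge0$ with $\Lambda=o_p(n/\ell)$ such that the following hold with probability tending to one. First, $\Psi^{(1)}=I+O(n/m)$. Second, in the first sweep, for all $j$ and $r$,
\begin{align}
M_j&=a_jx_j^\top Qx_j\{\mu_j+O(\sqrt\ell)\},\label{eq:M}\\
\frac{\delta_{jr}}{\Psi_{rr}^{(1)}}
&=M_j\Bigl[\mu_j\Bigl\{1-(1-h_j)\frac{H_{>j}}n+O(n^{-1/3})\Bigr\}+O(\sqrt{\ell+\Lambda})\Bigr]
-\frac{M_j^2}2-\frac1{2d_j}+O(1).\label{eq:first}
\end{align}
If the largest entry of $W^{(1)}$ is $o(1/\ell)$, then $\Lambda=O_p(1)$.
\end{lemma}

\begin{proof}
We have $\E_qF=F(W^{(1)},M)+mI$, and the first term is $O(n)$ by \eqref{eq:min}. This proves the claim about $\Psi^{(1)}$.

We condition on the column norms and use two standard facts about a uniform unit vector $x_j$. For a fixed unit vector $v$, $\E\exp\{cn(x_j^\top v)^2\}\le2$ \citep[Theorem~3.4.6]{Vershynin2018}. For a fixed matrix $D$, the form $x_j^\top Dx_j$ has mean $\tr(D)/n$ and variance at most $2\|D\|^2/n$. The bounds below hold on an event whose probability tends to one.

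\emph{Step 1: the matrix $Q$.} Let $u_*=\max_ju_j$. For a unit vector $v$, Bernstein's inequality gives
\[
\Pr\bigl\{|v^\top Av-U/n|>C(\sqrt{zu_*U}+zu_*)/n\bigr\}\le2e^{-z}.
\]
Take $z=3n$ and a $1/4$-net of the sphere of size at most $9^n$. This yields
\begin{equation}\label{eq:op}
\|A-(U/n)I\|\le C(\sqrt{u_*U/n}+u_*).
\end{equation}
Since also $A\succeq0$, the eigenvalues of $Q$ lie in $[c\alpha,C\alpha]$, and $\|A\|\le C/\alpha$.

Let $Q_j=(I+A-u_jx_jx_j^\top)^{-1}$, which is independent of $x_j$. Then
\[
Q\preceq Q_j\preceq(1+u_j)Q,\qquad Q=Q_j-u_jQ_jx_jx_j^\top Q,\qquad Qx_j=(1-h_j)Q_jx_j .
\]
In particular, $\|A_{>j}Q\|+\|A_{>j}Q_j\|\le C$. Since $x_j$ is independent of $(x_l,Q_jx_l)$ for $l\ne j$, a union bound gives
\begin{equation}\label{eq:pairs}
\max_{j\ne l}\{|x_j^\top x_l|+|x_j^\top Qx_l|\}\le C\sqrt{\ell/n}.
\end{equation}

\emph{Step 2: the residual if all earlier predictors were removed.} Put $y^{(j)}=y-\mu_jx_j$, which is independent of $x_j$ and has norm $O(\sqrt n)$. Let
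\[
\xi_j=1+\max_v\sqrt n\,|x_j^\top v|/\|v\| .
\]
Here $v$ ranges over the nonzero vectors among $Q_jy^{(j)}$ and $(I-A_{>j}Q_j)y^{(j)}$ for all responses, and $x_l$ for $l\in\mathcal S\setminus\{j\}$. These are boundedly many vectors independent of $x_j$. Hence $\E\exp(c\xi_j^2)\le C$, and a union bound gives $\max_j\xi_j\le C\sqrt\ell$. By \eqref{eq:ridge} and Step~1,
\begin{equation}\label{eq:Mxi}
M_j=a_jx_j^\top Qx_j\{\mu_j+O(\xi_j)\},
\end{equation}
which proves \eqref{eq:M}.

For $0\le j\le m$, let $\hat r_j=y-\sum_{l>j}w_lM_lx_l=(I-A_{>j}Q)y$. Then $\|\hat r_j\|\le C\sqrt n$, and for $j\ge1$,
\begin{align*}
x_j^\top\hat r_j={}&\mu_j\{1-(1-h_j)x_j^\top A_{>j}Q_jx_j\}+x_j^\top(I-A_{>j}Q_j)y^{(j)}\\
&+u_j(x_j^\top A_{>j}Q_jx_j)(x_j^\top Qy^{(j)}).
\end{align*}
The last two terms are $O(\xi_j)$. The first vanishes unless $j\in\mathcal S$. For these boundedly many $j$, Chebyshev's inequality gives $x_j^\top A_{>j}Q_jx_j=\tr(A_{>j}Q_j)/n+O(n^{-1/3})$. Since $Q_j-Q$ has rank at most one, $\tr(A_{>j}Q_j)=H_{>j}+O(1)$. Thus
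\begin{equation}\label{eq:rhat}
x_j^\top\hat r_j=\mu_j\{1-(1-h_j)H_{>j}/n+O(n^{-1/3})\}+O(\xi_j).
\end{equation}

\emph{Step 3: the inactive predictors that are not removed.} At any point of the sweep, define
\[
v_r=\sum_lW_{lr}^{(2)}M_{lr}x_l,\qquad N_r=\sum_lW_{lr}^{(2)},\qquad
\Phi=\sum_r\bigl\{\tfrac12\Psi_{rr}^{(1)}\|v_r\|^2+N_r\bigr\}.
\]
The sums over $l$ include those $l\notin\mathcal S$ for which $(l,r)$ has been updated.

Suppose that $\Phi\le n/\ell$ just before the update of $(j,r)$. Because $F$ is affine in $\widetilde W_{jr}$, we may compute $\delta_{jr}$ with that entry set to zero. The mean residual of response $r$ is then
\[
\hat r_j-v_r-\sum_{l\in\mathcal S,\,l<j}W_{lr}^{(2)}M_lx_l .
\]
As $|M_l|\le C\sqrt n$, its inner product with $x_j$ is $x_j^\top\hat r_j-x_j^\top v_r+O(\xi_j)$. The mean residuals of the other responses have the same form, so their norms are $O(\sqrt n)$. They enter with coefficients $\Psi_{sr}^{(1)}=O(n/m)=O(n^{-1/2})$, and contribute $O(|M_j|)$.

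By \eqref{eq:ridge}, the off-diagonal covariances contribute
\[
a_j\sum_{l\ne j}\widetilde W_{lr}a_l(x_j^\top x_l)(x_l^\top Qx_j)
\]
to $\delta_{jr}/\Psi_{rr}^{(1)}$. The terms with $l>j$ sum to $a_jx_j^\top A_{>j}Qx_j=O(1)$. By \eqref{eq:pairs}, the others sum to $O\{(N_r+1)\ell/n\}=O(1)$. Also $V_{jj}=1/d_j+O(1)$. Therefore
\begin{equation}\label{eq:firstxi}
\delta_{jr}/\Psi_{rr}^{(1)}=M_j\{x_j^\top\hat r_j-x_j^\top v_r+O(\xi_j)\}-M_j^2/2-1/(2d_j)+O(1).
\end{equation}

An update with $j\in\mathcal S$ does not change $\Phi$. For $j\notin\mathcal S$, put $z=\lambda_{jr}+\delta_{jr}$ and $p=\expit(z)$. By \eqref{eq:lambda} and \eqref{eq:Mxi}--\eqref{eq:firstxi}, the increase in $\Phi$ is at most
\[
p\bigl\{\Psi_{rr}^{(1)}(M_jx_j^\top v_r+M_j^2/2)+1\bigr\}\le p\,(z_{jr}^*-z),\qquad
z_{jr}^*=C_2\alpha\xi_j^2-\frac1{3d_j}-\ell+C_2 ,
\]
for a constant $C_2$. The function $z\mapsto\log(1+e^z)$ is positive and convex with derivative $p$. Hence $p(z_{jr}^*-z)\le\log(1+e^{z_{jr}^*})$. Define
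\[
\Lambda=\sum_{j,r}\log(1+e^{z_{jr}^*}).
\]
If $\Lambda\le n/\ell$, induction along the sweep gives $\Phi\le\Lambda$ throughout. Then $|x_j^\top v_r|\le C\sqrt\Lambda$, and \eqref{eq:first} follows from \eqref{eq:rhat} and \eqref{eq:firstxi}.

\emph{Step 4: the size of $\Lambda$.} Choose a constant $\theta_0\in(0,1)$ with $\E\exp(C_2\theta_0\xi_j^2)\le C$. We use $\log(1+e^z)\le e^{\theta z}/\theta$, valid for $0<\theta\le1$.

For a response with $\alpha\le\theta_0$, take $\theta=1$. Its expected contribution to $\Lambda$ is at most $Cme^{-\ell}=C$.

For a response with $\alpha>\theta_0$, we have $U\le n/\theta_0$, and we take $\theta=\theta_0$. Since $u_j\ge w_j^2/(w_j+1/g_j)\ge w_j-1/g_j$,
\[
e^{-\theta_0/(3d_j)}\le Cd_j\le C(u_j+2/g_j).
\]
Its expected contribution is therefore at most $Cnm^{-\theta_0}$. Hence $\Lambda=O_p(1+nm^{-\theta_0})=o_p(n/\ell)$.

If all initial entries are $o(1/\ell)$, then $\max_j\xi_j^2\le C\ell$ gives $z_{jr}^*\le-\ell$ for all $j$ and $r$. So $\Lambda\le q$.
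\end{proof}

\subsection*{S3\quad Proof of Theorem~\ref{thm:lower}}

By conditioning, it suffices to treat an arbitrary sequence of deterministic starts. Put $\rho_n=\beta_r^2n^2/m$. The claim is trivial when $\rho_n>1$, so we pass to a subsequence with $\rho_n\le1$.

If $\liminf|\beta_r|>0$, then $m/n\ge cn$. In the other case, $\Lambda=O_p(1)$ and $m/n\ge cm^{1/3}$. In both cases,
\[
\ell+\Lambda=o_p(m/n),\qquad \mu_I^2=\{1+o_p(1)\}\rho_nm/n .
\]
Lemma~\ref{lem:sweep} holds along every sequence of values of $I$, and hence for random $I$.

Fix $\epsilon>0$. For response $r$, define
\[
\mathcal J=\{j:h_j>\epsilon\}\cup\bigl\{j:2h_j[\rho_n(1-H_{>j}/n)+2\epsilon]>n/m\bigr\}.
\]
We first show that a signal outside $\mathcal J$ is lost. If $w_I\le m^{-4}$, this follows from Lemma~\ref{lem:absorb}(b). Otherwise $1/g_I\le w_I^2$, so $d_I\le w_I$. By \eqref{eq:M}, $w_IM_I=h_I\{\mu_I+O(\sqrt\ell)\}$. Multiply \eqref{eq:first} by $2w_I$ and drop the term $-w_IM_I^2$. This gives
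\[
2w_I\{\delta_{Ir}/\Psi_{rr}^{(1)}-C\}\le\frac mn\,2h_I\bigl[\rho_n(1-H_{>I}/n)+h_I+o_p(1)\bigr]-1 .
\]
If $I\notin\mathcal J$ and the $o_p(1)$ term is at most $\epsilon$, the right side is nonpositive. Then $\delta_{Ir}\le C$, and $W_{Ir}^{(2)}\le C/m=o\{(nm\ell)^{-1/2}\}$. Since $\Psi^{(1)}=I+o(1)$, Lemma~\ref{lem:absorb}(c) applies at $t=2$, and Lemma~\ref{lem:absorb}(b) applies afterwards. Consequently
\[
\Pr\Bigl(\sup_{t\ge2}W_{Ir}^{(t)}>m^{-1/2}\Bigr)\le\Pr(I\in\mathcal J)+o(1).
\]

It remains to count $\mathcal J$. Let $H=\sum_jh_j\le n$. Since $2\sum_jh_jH_{>j}=H^2-\sum_jh_j^2\ge H^2-n$,
\[
\sum_j2h_j(1-H_{>j}/n)\le2H-H^2/n+1\le n+1 .
\]
All the summands are nonnegative, so
\[
|\mathcal J|\le\frac n\epsilon+\frac mn\{\rho_n(n+1)+4\epsilon n\}.
\]
The set $\mathcal J$ depends only on $X$ and the start, and is therefore independent of $I$. As $I$ is uniform on $m-O(1)$ positions, $\Pr(I\in\mathcal J)\le\rho_n+4\epsilon+o(1)$. Let $\epsilon\downarrow0$. \qed

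\subsection*{S4\quad Proofs of Theorem~\ref{thm:index} and Corollary~\ref{cor:attain}}

\begin{proof}[Proof of Theorem~\ref{thm:index}(i)]
Let $w_*$ be the largest initial entry. Then
\[
w_*\le Cn^{-1/2}\log n,\qquad w_*\le C\ell m^{-1/3},\qquad U\le Cn\log n,\qquad \alpha\ge c/\log n .
\]
Since $n(n+2s)\le(n+s)^2$ for $s\ge0$, definition \eqref{eq:index} gives
\begin{equation}\label{eq:kappabound}
\kappa_{jr}\le nB_{jr,0}^2w_j .
\end{equation}
A pair with $w_j\le m^{-4}$ thus has $\kappa_{jr}=o(1)$, and Lemma~\ref{lem:absorb}(b) covers it. For the other pairs, $a_j=1+o(1)$ and $d_j=\{1+o(1)\}w_j$.

By \eqref{eq:op}, $Q=\alpha\{I+O(n^{-1/5})\}$. Hence $h_l=\alpha u_l\{1+O(n^{-1/5})\}$ for all $l$. Partial sums of the $u_l$ and of the $w_l$ differ by $o(n)$, because $|u_l-w_l|\le2w_*w_l+1/g_l$. Put $s_j=\sum_{l<j}w_l/n$. Since $n^{-1/5}=o(\alpha)$,
\[
1-(1-h_j)H_{>j}/n+O(n^{-1/3})=\{1+o(1)\}\alpha(1+s_j).
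\]
Also $M_j=\{1+o(1)\}\alpha\{\mu_j+O(\sqrt\ell)\}$. Lemma~\ref{lem:sweep} and $w_*\ell\to0$ now give, uniformly,
\[
2w_j(\lambda_{jr}+\delta_{jr})=\{1+o(1)\}w_j\alpha^2\mu_j^2(1+2s_j)-1+o(1)+O(w_j\alpha|\mu_j|\sqrt\ell).
\]
The first term is $\{1+o(1)\}\kappa_{jr}$, and the last is $O\{(\kappa_{jr}w_*\ell)^{1/2}\}=o(1+\kappa_{jr})$. Thus
\[
2w_j(\lambda_{jr}+\delta_{jr})=\{1+o(1)\}\kappa_{jr}-1+o(1).
\]
If $|\kappa_{jr}-1|\ge\epsilon$, the new log-odds have the sign of $\kappa_{jr}-1$ and modulus at least $c/w_*\ge m^{1/4}$. Since $\omega\le m^{-4}$, Lemma~\ref{lem:absorb}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}(ii)]
By \eqref{eq:kappabound}, every active pair has $\mu_{ir}^2\ge c/w_*\ge m^{0.3}$. By part~(i) and Lemma~\ref{lem:absorb}(b), inactive entries of $W^{(t)}$ are at most $\omega$ for $t=2$ and at most $e^{-m}$ for $t\ge3$. Let
\[
\zeta=1+\|x_{\mathcal S}^\top\mathcal E\|+n^{-1/2}\|\mathcal E^\top\mathcal E-n\Sigma_0\|=O_p(1).
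\]
Work on the event where the conclusions of part~(i) hold, $\zeta\le\log n$ and $\|x_{\mathcal S}^\top x_{\mathcal S}-I\|\le1/2$. Call a quantity \emph{negligible} if it is $O(m^{-D})$ for every fixed $D$, uniformly in $t$. The quantities $\omega$, $1/g$ and $ge^{-m}$ are negligible.

Write $\widehat\Sigma_t=(\Psi^{(t)})^{-1}$. We prove two claims by induction on $t\ge2$. The first is that the active entries of $W^{(t)}$ are at least $1-\omega$. The second is that $\widehat\Sigma_{t-1}$ is within $n^{-1/3}$ of a convex combination of $I$ and $\Sigma_0$. Both hold at $t=2$. Assume them up to $t$, so that the eigenvalues of $P=\Psi^{(t-1)}$ lie in a fixed interval $[c,C]$.

\emph{The Gaussian factor.} Put $\overline W_{jr}=W_{jr}^{(t)}+1/g_j$ and $\widehat B_{jr}=\overline W_{jr}^{1/2}B_{jr}$. Let $\widehat B^{\rm in}=\widehat B-Z_0\odot\widehat B$ be the inactive part, and let $R_0=Y-x(Z_0\odot\widehat B)$. Regard \eqref{eq:F} as a quadratic polynomial in $\widehat B$. Up to negligible changes in its coefficients, it equals
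\begin{equation}\label{eq:simple}
R_0^\top R_0+\sum_j\Gamma_j\odot\{\widehat B_j^{\rm in}(\widehat B_j^{\rm in})^\top\}.
\end{equation}
Here $\Gamma_j$ has unit diagonal and off-diagonal entries $\phi_{jr}\phi_{js}$, where $\phi_{jr}=(g_j\overline W_{jr})^{-1/2}\le1$. It is a correlation matrix, so the Schur product theorem places the eigenvalues of $P\odot\Gamma_j$ in $[c,C]$.

The Gaussian law defined by \eqref{eq:simple} has a block diagonal precision. Its active block is a principal submatrix of $P\otimes x_{\mathcal S}^\top x_{\mathcal S}$, and its other blocks are principal submatrices of the $P\odot\Gamma_j$. All its eigenvalues are bounded away from zero and infinity. Its mean and covariance therefore agree with those of $\widehat B$ up to negligible errors.

It follows that the active entries of $\widehat B$ equal $\mu_{ir}+O(\zeta)$ in $L^2$. The inactive entries have negligible means and bounded variances. Undoing the column scaling proves the claim about $W^{(t)}\odot M^{(t)}$. We also obtain
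\[
\E_qF=\mathcal E^\top\mathcal E+\sum_{j\notin\mathcal S}\Gamma_j\odot(P\odot\Gamma_j)^{-1}+O(\zeta^2).
\]

\emph{The covariance.} At $t=2$ we have $P=I+O(n/m)$, so each summand is $I+O(n/m)$. Hence $\widehat\Sigma_2=I+O(n/m)$. At $t\ge3$, the difference $1-\phi_{jr}$ is negligible for $j\notin\mathcal S$. Each summand is then $\widehat\Sigma_{t-1}$ up to a negligible error. With $\varrho=m/(m+n)$, this gives
\[
\widehat\Sigma_t-\Sigma_0=\varrho(\widehat\Sigma_{t-1}-\Sigma_0)+(1-\varrho)\,O(\zeta/\sqrt n)\qquad(t\ge3).
\]
Sum the geometric series and use $n/m=O(n^{-1/2})$. We get
\[
\widehat\Sigma_t=\Sigma_0+\varrho^t(I-\Sigma_0)+O(\zeta/\sqrt n),
\]
with a constant independent of $t$. This proves \eqref{eq:slow} and the second claim at $t+1$.

\emph{The sweep.} Consider an active pair, and suppose that the active entries updated earlier in this sweep remain at least $1-\omega$. An updated inactive entry contributes at most $e^{-m}g_j^{1/2}|\widehat B_{js}|$ to $\|\widetilde R\|_F$. An inactive entry not yet updated contributes at most $\omega^{1/2}|\widehat B_{js}|$. So $\widetilde R-R_0$ is negligible in $L^2$, and $\Xi=O(\zeta)$ in $L^2$. By \eqref{eq:delta},
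\[
\delta_{ir}\ge c\mu_{ir}^2-C|\mu_{ir}|\zeta\ge2m^{1/4}.
\]
The new entry is at least $1-\omega$. This proves the first claim at $t+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:attain}]
In both parts $m'\asymp m$, so the entries of \eqref{eq:start} are $O(n\log n/m)$. Let $L\to\infty$ denote the logarithm in \eqref{eq:start}. Comparison with an integral gives, uniformly in $i\le m'+1$,
\[
\sum_{j<i}w_j=\frac n2\bigl(\sqrt{1+4Li/m'}-1\bigr)+O(nL/m').
\]
For $i\le m'$ it follows that
\[
w_i\Bigl(n+2\sum_{j<i}w_j\Bigr)=\{1+o(1)\}\frac{n^2L}{m'},\qquad
\Bigl(n+\sum_jw_j\Bigr)^2=\{1+o(1)\}n^2L .
\]
Thus $\kappa_{ir}=\{1+o(1)\}n^2B_{ir,0}^2/m'$. Part~(i) follows from Theorem~\ref{thm:index}(ii), applied to each population.

In part~(ii), the index of $(I,r)$ tends to $\rho/(\rho-\epsilon)>1$ when $I\le m'$, and is zero otherwise. Apply Theorem~\ref{thm:index}(i), and note that $\Pr(I\le m')\to\rho-\epsilon$.
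\end{proof}

\subsection*{S5\quad Proofs of Theorem~\ref{thm:trap} and Corollary~\ref{cor:screen}}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Part~(i) follows from Lemma~\ref{lem:absorb}(c) at $t=1$ and Lemma~\ref{lem:absorb}(b) afterwards.

For part~(ii), put $\varepsilon_0=4C_0/g$. For a predictor set $\mathcal B$, let $G_{\mathcal B}=x_{\mathcal B}^\top x_{\mathcal B}+\varepsilon_0I$. Call a nonempty $\mathcal B$ \emph{closed} if every diagonal entry of $G_{\mathcal B}^{-1}$ is at least $m^4$.

Suppose that $\mathcal B$ is closed and that $W_{ir}^{(t)}\ge1-e^{-m}$ for all $i\in\mathcal B$. Since $e^{-m}\le1/g$, these entries satisfy $W_{ir}(1-W_{ir})+1/g_i\le\varepsilon_0W_{ir}^2$. By \eqref{eq:F}, the conditional precision of $(B_{ir})_{i\in\mathcal B}$ given the other entries is at most $P_{rr}DG_{\mathcal B}D$, where $D=\diag(W_{ir})_{i\in\mathcal B}$. Hence $P_{rr}\Var_q(B_{ir})\ge m^4$ for every $i\in\mathcal B$. Lemma~\ref{lem:absorb}(a) gives $W_{ir}^{(t+1)}\ge1-e^{-m}$ on $\mathcal B$. By induction, a closed set started at one satisfies this bound forever.

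From the predictors started at one, remove the union of all their closed subsets. Let $\mathcal A$ be the remainder and $N$ its size. We may assume $N>n$. No subset of $\mathcal A$ is closed, so we can delete its elements one at a time, always choosing $i$ in the current set $\mathcal B$ with
\[
\det G_{\mathcal B\setminus\{i\}}/\det G_{\mathcal B}=(G_{\mathcal B}^{-1})_{ii}<m^4 .
\]
The empty determinant is one, so $\det G_{\mathcal A}>m^{-4N}$. On the other hand, $x_{\mathcal A}$ has rank at most $n$, so $\det G_{\mathcal A}\le(2m)^n\varepsilon_0^{N-n}$. By (P2), $\log(1/\varepsilon_0)\ge\delta_n\ell$. Combining these bounds gives $(N-n)\delta_n\le6N$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:screen}]
The data are normalized with probability tending to one. Predictor $I$ has covariance $2\cdot\frac12-1=0$ with the response. Given $I$, the vectors $X_2,\ldots,X_m,Y$ are therefore independent, and their joint law does not depend on $I$. So $I$ is among the top $2n$ of predictors $2,\ldots,m$ with probability $2n/(m-1)\to0$.

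Suppose that it is not. If $N\le2n$, predictor $I$ starts at $O(1/m)=o\{(nm\ell)^{-1/2}\}$, and by Theorem~\ref{thm:trap}(i) it is never selected. If $N>2n$, Theorem~\ref{thm:trap}(ii) shows that at least $n/2$ predictors are always selected. In neither case does the selected set equal $\{1,I\}$.
\end{proof}

\end{document}
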